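\documentclass[a4paper]{article}

\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{a4wide}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tracking the Best Heuristic for MTS\\ without a Bound on the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
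An algorithm for a Metrical Task System (MTS) is given $\ell$ heuristics and may query $q$ of them per step, with delay $m$. It competes with the best combination of the heuristics which switches at most $k$ times. The known guarantees for this benchmark \citep{ACEPS23,CE25} charge the diameter of the space for every switch. We remove the diameter and determine the optimal competitive ratio. For $2\le k\le 2^{\ell^{0.99}}$, it is
\[
\Theta\Big(\log k\log\ell+\frac{\log^2k\,\log\ell}{\log\log(k\ell)}+\frac{m\ell}{q}\Big).
\]
With full feedback, the dependence on $k$ is exponentially better than what earlier methods give. With a single query per step, the ratio is $\Theta(m\ell+\log^2k)$.
\end{abstract}

\section{Introduction}

A \textit{Metrical Task System (MTS)} \citep{BLS92} consists of a metric space $(M,d)$ of states and an initial state $s_0$. In step $t=1,\dotsc,T$, an online algorithm sees a task $c_t\colon M\to[0,\infty]$ and picks a state $s_t$. It pays the movement cost $d(s_{t-1},s_t)$ and the service cost $c_t(s_t)$. Caching, server problems, and Convex Body Chasing all fit this description. Worst-case guarantees for general MTS deteriorate with the number of states. It is therefore natural to keep a portfolio of heuristics $H_1,\dotsc,H_\ell$, possibly built on different ML models, and to decide online which one to follow.

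\paragraph{Tracking the best heuristic.}
Different parts of the input may favor different heuristics. The usual benchmark for this situation, going back to \citet{HW98}, is $\OPT_{\le k}$. It is the cost of the best solution which is always in the state of some heuristic and changes the heuristic at most $k$ times.

The existing algorithms for this benchmark treat the heuristics as experts and bound the cost of each switch by the diameter $D$ of $M$. This works very well when $kD$ is much smaller than $\OPT_{\le k}$. It gives no guarantee when $M$ is unbounded, as it is for server problems or Convex Body Chasing in a Euclidean space. It is also wasteful in bounded spaces, because a good combination may switch often between heuristics which are close to each other at the time of the switch.

\paragraph{Full-feedback setting.}
Suppose that the states of all heuristics are visible. In general metric spaces, the optimal competitive ratio is known at the two extremes. It is $\Theta(\log\ell)$ for $k=0$ \citep{ABM93,FFKRRV98} and $\Theta(\ell^2)$ for $k=\infty$ \citep{ACEPS23,BCR22,BCR23}. In between, one can guess $\OPT_{\le k}$ and run a bounded-diameter algorithm in the ball of this radius around $s_0$. The resulting bound $O(\min\{(k+1)\log\ell,\ell^2\})$ is the best we can extract from earlier work. It leaves open whether a large portfolio is useful against a benchmark with many switches.

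\paragraph{Bandit-feedback setting.}
\citet{CE25} allow a single query per step, and a heuristic answers only once it has been queried $m-1$ times in a row. They achieve regret $\tilde O((Dk\ell)^{1/3}m^{2/3}\OPT_{\le k}^{2/3})$ and show that the factor $(Dk\ell)^{1/3}$ is needed. The regret exceeds the benchmark itself once $Dk\ell$ exceeds $\OPT_{\le k}$. We ask what can be achieved beyond this point, and how the price of switches interacts with the price of limited access.

\subsection{Our Results}

An algorithm has \emph{$(q,m)$-access} to the heuristics, where $1\le q\le\ell$ and $m\ge2$, if it queries at most $q$ of them in each step. A query to $H_i$ in step $t$ returns its current state if $H_i$ was queried in each of the steps $t-m+2,\dotsc,t$, and nothing otherwise. The model of \citet{CE25} is $(1,m)$-access, and full feedback is $(\ell,2)$-access. We always assume $\ell\ge2$ and define
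\[
R(\ell,k)=\frac{h^2\log\ell}{\min\{h,\ \log(h\log\ell)\}},\qquad\text{where } h=\log(k+4).
\]

\begin{theorem}\label{thm:UB}
There is a randomized algorithm with $(q,m)$-access to $\ell$ heuristics such that, for every MTS, every input, and every $0\le k\le2^\ell$,
\[
\E[\ALG]\le O\Big(R(\ell,k)+\frac{m\ell}{q}\Big)\OPT_{\le k}+\,O(1).
\]
\end{theorem}

The hidden constants are absolute, and the algorithm does not need to know $k$, $T$, or $\OPT_{\le k}$. The proof, given in Sections~\ref{sec:full} and~\ref{sec:bandit}, shows more: the factor $R(\ell,k)+m\ell/q$ multiplies only the movement cost of the benchmark, while its service cost is multiplied by a constant.

In Section~\ref{sec:LB}, we prove that the ratio is optimal in all four parameters.

\begin{theorem}\label{thm:LB}
Let $0<\gamma<1$ be a constant. There is a tree metric in which, for all $\ell,q,m$ and $0\le k\le2^{\ell^\gamma}$, every randomized algorithm with $(q,m)$-access has competitive ratio $\Omega(R(\ell,k)+m\ell/q)$ against $\OPT_{\le k}$.
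\end{theorem}

Thus the optimal ratio with full feedback is polylogarithmic in both $k$ and $\ell$. For example, it is $\Theta(\log^3\ell/\log\log\ell)$ for $k=\ell$. Moreover, the price of limited access is added to the price of switches, rather than multiplied by it. For a single query, the formula simplifies.

\begin{corollary}
For $2\le k\le2^{\ell^\gamma}$, the optimal competitive ratio against $\OPT_{\le k}$ with $(1,m)$-access is $\Theta(m\ell+\log^2k)$.
\end{corollary}

Indeed, if $h\le\ell^{1/3}$, then both $R(\ell,k)$ and $h^2$ are $O(\ell)$. Otherwise, $R(\ell,k)=\Theta(h^2)$. With one query per step, a benchmark with $2^{\sqrt\ell}$ switches is therefore only a constant factor harder than the best single heuristic.

Our approach is also useful in bounded spaces, where the number of switches may grow linearly with the cost. We prove the following in Section~\ref{sec:diam}.

\begin{theorem}\label{thm:diam}
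For every integer $1\le\kappa\le2^\ell$ and every MTS of diameter $D$, there is a randomized algorithm with $(q,m)$-access such that, for every input and every $k\ge0$,
\[
\E[\ALG]\le O\Big(R(\ell,\kappa)+\frac{m\ell}{q}\Big)\Big(\OPT_{\le k}+\frac{kD}{\kappa}+D\Big).
\]
\end{theorem}

The benchmark may thus switch $\kappa$ times per $D$ units of its cost. For this regime, \citet{ACEPS23} obtain ratio $O(\kappa\log\ell)$ with full feedback.

Our bounds lose constant factors, so they do not replace the regret bounds when $Dk\ell$ is much smaller than $\OPT_{\le k}$. We do not optimize the running time, and we do not claim tightness when $\log k\ge\ell^{1-o(1)}$.

\subsection{Related Work}

\citet{BB00} combined MTS algorithms using learning from expert advice. \citet{ACEPS23} studied $\OPT_{\le k}$ in bounded spaces, with full feedback and in a bandit model where heuristics report their own costs. \citet{EKS21} considered bandit access to predictors for Caching. Serving tasks greedily from an outdated state, as we do in Section~\ref{sec:bandit}, is an idea of \citet{EFKR11}, also used by \citet{ACEPS23}, \citet{SE24}, and \citet{CE25}.

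With unlimited switches, the problem corresponds to \textit{Layered Graph Traversal}. Its randomized competitive ratio for width $\ell$ is $\Theta(\ell^2)$ \citep{BCR22,BCR23}; see \citet{CM26} for another proof of the upper bound and \citet{CT26} for deterministic algorithms. The work closest to our upper bound is by \citet{BCC25}. They achieve ratio $O(\log^2\ell)$ in unweighted layered graphs, which corresponds to heuristics that all move at the same speed. We use their regularizer and its recursive description, which are related to the conditional entropy of \citet{CL22}. Recursions with a small multiplicative loss per level are familiar from MTS on trees \citep{FM03,BCLL21}.

Our lower bound builds on \citet{BCR23}, from whom we take the random race between branches, the chunks, and the option to escape from a chunk. Their construction with small request sets has two branches and yields $\Omega(\min\{\ell,\log k/\log\log k\}^2)$ in our setting. Races between many subproblems appear in \citet{KRR94} and \citet{BBM06}.

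\section{Notation and Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm and $\Ent(x)=-\sum_ux(u)\ln x(u)$ for the entropy of a distribution $x$. We use the convention $0\cdot\infty=0$.

\paragraph{Benchmarks and performance metrics.}
Let $s_t^i$ be the state of $H_i$ in step $t$, with $s_0^i=s_0$. The tasks and these states are fixed by an oblivious adversary. A \emph{schedule} is a sequence $\sigma=(i_1,\dotsc,i_T)$ of indices of heuristics. We set $i_0=i_1$ and call a step with $i_t\ne i_{t-1}$ a \emph{switch}. The service and movement costs of $\sigma$ are
\[
S(\sigma)=\sum_{t=1}^Tc_t(s_t^{i_t}),\qquad P(\sigma)=\sum_{t=1}^Td(s_{t-1}^{i_{t-1}},s_t^{i_t}).
\]
The benchmark $\OPT_{\le k}$ is the minimum of $S(\sigma)+P(\sigma)$ over schedules with at most $k$ switches. We may assume that it is finite. An algorithm is $\rho$-competitive if $\E[\ALG]\le\rho\OPT_{\le k}+\,\alpha$, where $\alpha$ is independent of the tasks and the heuristics.

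\paragraph{Nested soft minimum.}
Consider a rooted tree with finite nonempty levels $I_0,\dotsc,I_r$, where $I_0$ contains only the root. For $u\in I_r$ and $0\le a\le r$, let $u^{(a)}$ be the ancestor of $u$ in $I_{r-a}$. If $u$ has distribution $x$, we denote the distribution of $u^{(a)}$ by $x^{(a)}$. Given a temperature $\eta>0$ and $\phi\colon I_r\to\R\cup\{\infty\}$, define
\[
F_r(\phi)=\min_x\big\{\ip{x}{\phi}-\eta\,\mathcal E_r(x)\big\},\qquad\text{where } \mathcal E_r(x)=\sum_{a=0}^r\Ent(x^{(a)})
\]
and $x$ ranges over distributions on $I_r$. The function $F_r$ is monotone, satisfies $F_r(\phi+c)=F_r(\phi)+c$, and is at most $\min_u\phi(u)$. If it is finite, the minimizer is unique.

If all levels have at most $\ell$ elements, then
\begin{equation}\label{eq:ent}
\mathcal E_r(x)\le\mathcal E_{r-a}(x^{(a)})+a\ln\ell.
\end{equation}
Consequently, for any function $\psi$ on $I_{r-a}$,
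\begin{equation}\label{eq:coarse}
\phi(u)\ge\psi(u^{(a)})\text{ for all }u\in I_r\quad\Longrightarrow\quad F_r(\phi)\ge F_{r-a}(\psi)-a\eta\ln\ell.
\end{equation}
We need two further properties, which are proved in Appendix~\ref{app:soft}.

\begin{lemma}\label{lem:subadd}
Let $n\ge\max\{r,1\}$ and $Z(\phi)=\exp(-F_r(\phi)/(n\eta))$. Then $Z(\min\{\phi,\phi'\})\le Z(\phi)+Z(\phi')$, where the minimum is pointwise.
\end{lemma}

\begin{lemma}\label{lem:stab}
Let $\phi\le\phi'$ and $F_r(\phi')<\infty$. Let $x,x'$ be the corresponding minimizers and $\Delta=F_r(\phi')-F_r(\phi)$. Then $\ip{x'}{\phi'}-\ip{x'}{\phi}\le\Delta$, and there is a coupling of $u\sim x$ and $u'\sim x'$ such that
\[
\E\big|\{a: u^{(a)}\ne u'^{(a)}\}\big|\le\frac{\Delta}{\eta}\sum_{a=1}^r\frac1a.
\]
\end{lemma}

\section{Algorithm for Full Feedback}\label{sec:full}

The core of our upper bound is an algorithm with a fixed budget. It may \emph{halt} instead of serving a task. The step in which it halts depends only on the tasks and the heuristics.

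\begin{proposition}\label{prop:budget}
For all $\ell$ and $k$, there is a number $\lambda=\lambda(\ell,k)$ with $\log\ell\le\lambda\le O(R(\ell,k))$ such that, for every budget $B>0$, some full-feedback algorithm has the following properties.
\begin{enumerate}
\item[(i)] It stays within distance $4B/\lambda$ of $s_0$.
\item[(ii)] Its total expected cost is at most $2e^7B$.
\item[(iii)] It serves steps $1,\dotsc,t$ whenever some schedule $\sigma$ for these steps has at most $k$ switches and $S(\sigma)+\lambda P(\sigma)\le B/2$.
\end{enumerate}
\end{proposition}

\subsection{Basic Approach and Comparison to Previous Works}

An experts algorithm pays for about $\log\ell$ bits of information per switch, and the price of a bit is proportional to the diameter. We make this price depend on how recently the competing schedules have diverged. To this end, we arrange the best schedules ending at the individual heuristics in a tree, and run the nested soft minimum on snapshots of this tree.

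\citet{BCC25} rely on all leaves of their tree being at the same depth. This fails here, since heuristics incur costs at unrelated speeds. Three ideas deal with this.
\begin{itemize}
\item We take a snapshot whenever the soft minimum reaches the next multiple of a fixed length.
\item We discard leaves which advance much faster than this clock. If there are few snapshots, this barely changes the soft minimum.
\item Between two snapshots, each leaf is replaced by a recursive copy of the algorithm working at a smaller scale.
\end{itemize}
We add a penalty of order $B/k$ to each switch, so the recursion can stop at this scale. Each level can afford a number of snapshots polynomial in $\log(k\ell)$, which is the source of the denominator in $R(\ell,k)$.

\subsection{Description}

\paragraph{Choice of hyperparameters.}
Let $g=\max\{2,\lfloor\frac13\min\{h,\log(h\log\ell)\}\rfloor\}$ and
\[
J=\Big\lceil\frac{h+1}{g}\Big\rceil,\qquad \epsilon=\frac1J,\qquad n=3\cdot2^g,\qquad \Lambda=\max\Big\{\log\ell,\frac{n\ln(2n^2)}{J}\Big\},
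\]
\[
\lambda=36J^2\Lambda(1+\ln n),\qquad \delta=2^{-gJ}B.
\]
We have $J=\Theta(h/g)$. Since $2^{3g}\le\max\{64,h\log\ell\}$, we also have $n\ln(2n^2)/J=O(2^gg^2/h)=O(\log\ell)$. Hence $\Lambda=\Theta(\log\ell)$ and $\lambda=\Theta(R(\ell,k))$. Note that $n\ge12$, $\lambda\ge\log\ell$, and $\lambda\ge36nJ$.

\paragraph{The tree of best schedules.}
Consider the directed graph with root $(0,1)$ and vertices $(t,i)$ for $t\ge1$ and $1\le i\le\ell$. The edge from $(t-1,j)$ to $(t,i)$ has length
\[
c_t(s_t^i)+\lambda\,d(s_{t-1}^j,s_t^i)+\delta\cdot\mathbf 1[i\ne j].
\]
For $v=(t,i)$, we write $t(v)=t$ and $s(v)=s_t^i$, and $w(v)$ for the distance from the root to $v$. We delete the vertices with $w(v)=\infty$. Every other vertex except the root keeps one incoming edge, which lies on a shortest path. This defines a tree which can be constructed online. A vertex counts as its own descendant. If $u$ is a descendant of $v$, then
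\begin{equation}\label{eq:dist}
d(s(u),s(v))\le(w(u)-w(v))/\lambda.
\end{equation}
For $t\ge t(v)$, let $\mu_t(v)$ be the minimum of $w(u)$ over descendants $u$ of $v$ with $t(u)=t$, or $\infty$ if there are none. It is nondecreasing in $t$.

\begin{definition}
A \emph{follower} of $v$ with \emph{range} $L$ and \emph{rate} $C\ge1$ is a randomized online algorithm which is in state $s(v)$ at time $t(v)$ and serves the subsequent tasks as long as $\mu_t(v)-w(v)<L$. For every $t\ge t(v)$ satisfying this inequality, we require that
\begin{enumerate}
\item[(F1)] its state at time $t$ is within distance $4L/\lambda$ of $s(v)$, and
\item[(F2)] its expected cost in steps $t(v)+1,\dotsc,t$ is at most $C(\mu_t(v)-w(v)+\epsilon L)$.
\end{enumerate}
\end{definition}

Suppose that every vertex has a follower with range $3\theta$ and rate $C$. We construct a follower of $v$ with range $L=n\theta$. Subtracting a constant from $w$, we assume $w(v)=0$. We consider only times $t$ with $\mu_t(v)<L$. We use the temperature $\eta=\epsilon\theta/\Lambda$, so that both $\eta$ and $\eta\ln\ell$ are at most $\epsilon\theta$.

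\paragraph{Snapshots.}
Let $t_0=t(v)$. Given $t_r$, let $I_r$ be the set of descendants of $v$ at time $t_r$. The ancestor relation turns $I_0,\dotsc,I_r$ into the levels of a tree, which defines $F_r$. Let $t_{r+1}$ be the first time $t\ge t_r$ with
\[
F_r(\mu_t)\ge(r+1)\theta.
\]
We allow $t_{r+1}=t_r$, in which case $I_{r+1}$ is a second copy of $I_r$. Let $r(t)$ be the largest $r$ with $t_r\le t$.

\paragraph{Active vertices.}
Let $r=r(t)$. A vertex $u\in I_r$ is \emph{active} at time $t$ if
\begin{equation}\label{eq:active}
\mu_t(u)<w(u^{(a)})+3(a+1)\theta\qquad\text{for all }a=0,\dotsc,r.
\end{equation}
By the case $a=0$, the follower of $u$ with range $3\theta$ is still running. Let $K_t(u)$ be its expected cost in steps $t_r+1,\dotsc,t$. We set
\[
\phi_t(u)=\begin{cases}w(u)+K_t(u)/C&\text{if $u$ is active,}\\ \infty&\text{otherwise,}\end{cases}
\]
and denote by $x_t$ the minimizer in $\Phi_t:=F_r(\phi_t)$. Between two snapshots, inactive vertices stay inactive, so $\phi_t$ is nondecreasing in $t$. All these quantities are deterministic functions of the tasks and the heuristics' states up to time $t$. Algorithm~\ref{alg:follower} summarizes the construction.

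\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Follower of $v$ with range $L=n\theta$}\label{alg:follower}
\For{$t=t(v),t(v)+1,\dotsc$ as long as $\mu_t(v)<L$}{
  $r:=r(t)$\;
  \eIf{$t=t_r$}{
    start a follower with range $3\theta$ at each $u\in I_r$, with fresh random bits\;
    sample $u_t\sim x_t$\;
  }{
    sample $u_t$ given $u_{t-1}$, using the coupling of $x_{t-1}$ and $x_t$ from Lemma~\ref{lem:stab}\;
  }
  go to the state of the follower of $u_t$ at time $t$\;
}
\end{algorithm2e}

\subsection{Analysis}

\begin{observation}\label{obs:clock}
Let $r=r(t)$. Then $r\theta\le\mu_t(v)$, $r<n$, and $F_r(\mu_t)<(r+1)\theta$. Moreover, $F_j(w)\ge(j-1)\theta$ for all $0\le j\le r$.
\end{observation}
\begin{proof}
If $j\ge1$ and $t_j\le t$, then $j\theta\le F_{j-1}(\mu_{t_j})\le\mu_{t_j}(v)\le\mu_t(v)<n\theta$. This shows that $r(t)$ is well defined and gives the first two claims. The third follows from the maximality of $r$. For $u\in I_j$, we have $w(u)\ge\mu_{t_j}(u^{(1)})$, so \eqref{eq:coarse} gives $F_j(w)\ge j\theta-\epsilon\theta$. Finally, $F_0(w)=0$.
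\end{proof}

Next, we show that discarding the inactive vertices costs almost nothing. In particular, there is always an active vertex.

\begin{lemma}\label{lem:active}
For $r=r(t)$, we have $\Phi_t\le F_r(\mu_t)+4\epsilon\theta$.
\end{lemma}
\begin{proof}
Let $\bar\mu$ be equal to $\mu_t$ on the active vertices and to $\infty$ elsewhere. For $a=0,\dotsc,r$, let $\nu_a$ be equal to $\mu_t$ on the vertices which violate \eqref{eq:active} for this $a$ and to $\infty$ elsewhere. Then $\mu_t=\min\{\bar\mu,\nu_0,\dotsc,\nu_r\}$ on $I_r$. By \eqref{eq:coarse} and Observation~\ref{obs:clock},
\[
F_r(\nu_a)\ge F_{r-a}(w)+3(a+1)\theta-a\theta\ge(r+a+2)\theta\ge F_r(\mu_t)+\theta.
\]
We have $\theta/(n\eta)=J\Lambda/n\ge\ln(2n^2)$. In the notation of Lemma~\ref{lem:subadd}, this gives $Z(\nu_a)\le Z(\mu_t)/(2n^2)$. Since $r+1\le n$, that lemma implies
\[
Z(\bar\mu)\ge\Big(1-\frac1{2n}\Big)Z(\mu_t)\ge e^{-1/n}Z(\mu_t),
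\]
that is, $F_r(\bar\mu)\le F_r(\mu_t)+\eta$. It remains to note that $\eta\le\epsilon\theta$ and that $\phi_t\le\bar\mu+3\epsilon\theta$ by (F2).
\end{proof}

\begin{lemma}\label{lem:close}
Algorithm~\ref{alg:follower} satisfies (F1). If $u$ and $u'$ are active at time $t$, the distance between their followers at this time is at most $\frac{36\theta}{\lambda}\,|\{a:u^{(a)}\ne u'^{(a)}\}|$.
\end{lemma}
\begin{proof}
By \eqref{eq:dist}, \eqref{eq:active}, and (F1) for range $3\theta$, the follower of an active vertex $u$ is within distance $(3(a+1)+12)\theta/\lambda$ of $s(u^{(a)})$. For $a=r(t)$, this is at most $(3n+12)\theta/\lambda\le4L/\lambda$, which is (F1). If the ancestors of $u$ and $u'$ differ on exactly $a\ge1$ levels, then $u^{(a)}=u'^{(a)}$. The distance between their followers is then at most $2(3a+15)\theta/\lambda\le36a\theta/\lambda$.
\end{proof}

\begin{lemma}\label{lem:rate}
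Algorithm~\ref{alg:follower} is a follower of $v$ with range $L$ and rate $(1+\epsilon)(1+6\epsilon)C$.
\end{lemma}
\begin{proof}
Let $\Psi_t=\Phi_t+6\epsilon\theta\,r(t)$. We claim that the expected cost in each step $t>t(v)$ is at most $(1+\epsilon)C(\Psi_t-\Psi_{t-1})$. Let $r=r(t)$ and $a=r(t)-r(t-1)$.

Suppose that $a=0$, and let $\Delta=\Phi_t-\Phi_{t-1}\ge0$. Both $u_{t-1}$ and $u_t$ are active at time $t-1$. We pay at most the distance between their followers at time $t-1$, plus the cost of the follower of $u_t$ in step $t$. By Lemmas~\ref{lem:close} and~\ref{lem:stab}, the expected distance is at most
\[
\frac{36\theta}{\lambda}\cdot\frac{(1+\ln n)\Delta}{\eta}=\epsilon\Delta.
\]
The choice of $u_t$ is independent of the random bits of the followers. Hence the second term has expectation $C(\ip{x_t}{\phi_t}-\ip{x_t}{\phi_{t-1}})$, which is at most $C\Delta$ by Lemma~\ref{lem:stab}.

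Suppose that $a\ge1$. Then $t=t_r$, we have $\phi_t=w$ on the active vertices, and the algorithm moves to $s(u_t)$. By (F1), the movement costs at most $8n\theta/\lambda\le\epsilon\theta$. The service cost is at most the length of the tree edge entering $u_t$. This edge starts in a descendant of $u_t^{(a)}$ at time $t-1$, so its length is at most $w(u_t)-\mu_{t-1}(u_t^{(a)})$. By the definition of the soft minimum, \eqref{eq:ent}, and Lemma~\ref{lem:active} for time $t-1$, the expectation of this quantity is
\begin{align*}
\ip{x_t}{w}-\ip{x_t^{(a)}}{\mu_{t-1}}
&\le\Phi_t+\eta\,\mathcal E_r(x_t)-F_{r-a}(\mu_{t-1})-\eta\,\mathcal E_{r-a}(x_t^{(a)})\\
&\le\Phi_t-\Phi_{t-1}+(a+4)\epsilon\theta.
\end{align*}
Since $a+5\le6a$, the expected cost of the step is at most $\Psi_t-\Psi_{t-1}$. In particular, this difference is nonnegative, and the claim follows.

We have $\Psi_{t(v)}=0$. By Lemma~\ref{lem:active} and Observation~\ref{obs:clock},
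\[
\Psi_t\le\mu_t(v)+4\epsilon\theta+6\epsilon\mu_t(v)\le(1+6\epsilon)(\mu_t(v)+\epsilon L).
\]
Summing the claim over all steps gives (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:budget}]
A path shorter than $\delta$ contains no switch. Therefore, following $H_i$ is a follower of $(t,i)$ with range $\delta$ and rate $1$. Each application of Lemma~\ref{lem:rate} multiplies the range by $n/3=2^g$. After $J$ applications, we have a follower of the root with range $B$ and rate at most $e^7$. We run it, and halt as soon as $\mu_t$ of the root is at least $B$. Properties (i) and (ii) follow from (F1) and (F2). Since $2^{gJ}\ge2(k+4)$, a schedule as in (iii) gives a path of length at most $B/2+(k+1)\delta<B$ from the root to time $t$.
\end{proof}

\section{Algorithm for Delayed Bandit Access: Proof of Theorem~\ref{thm:UB}}\label{sec:bandit}

We reduce $(q,m)$-access to full feedback. The reduction increases the service cost of the benchmark, but not its movement cost. Since $\lambda$ multiplies only the movement cost in Proposition~\ref{prop:budget}, the two losses add up.

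\paragraph{Queries.}
We split the heuristics into $G=\lceil\ell/q\rceil$ groups of size at most $q$. We split time into \emph{periods} of $\tau=G(m-1)\le2m\ell/q$ steps, each consisting of $G$ slots of length $m-1$. In each period, we assign the groups to the slots by an independent, uniformly random bijection. A group is queried throughout its slot, so we learn the states of its members in the last step of the slot. Let $y_p^i$ be the state of $H_i$ learned this way in period $p$, and let $y_p^i=s_0$ for $p\le0$.

\paragraph{The virtual instance.}
For $a\ge1$, the \emph{virtual heuristic} $(i,a)$ resides in $y_{p-a}^i$ throughout period $p$. We call $a$ its \emph{age}. We have full feedback on the virtual heuristics, and $\ell W$ of them have age at most $W$. The virtual tasks are
\[
\hat c_t(y)=\inf_{s\in M}\{c_t(s)+2d(y,s)\}.
\]
When a solution of the virtual instance is in $y$ at time $t$, we serve $c_t$ in a state attaining this infimum. By the triangle inequality, the real cost is at most the virtual cost. If the infimum is not attained, approximate minimizers add an arbitrarily small constant in total. The queries do not depend on the algorithm's other random bits. Hence, conditioned on the queries, the virtual instance is oblivious.

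\begin{lemma}\label{lem:virtual}
Let $\sigma$ be a schedule with at most $k$ switches. There is a schedule $\hat\sigma$ for the virtual instance, depending on the queries, such that
\begin{enumerate}
\item[(a)] $\hat\sigma$ has at most $2k$ switches and $P(\hat\sigma)\le P(\sigma)$;
\item[(b)] $\E[S(\hat\sigma)]\le S(\sigma)+6\tau P(\sigma)$;
\item[(c)] $\hat\sigma$ uses only ages up to $k+1$ and, for every integer $W\ge1$, the expected number of periods in which it uses an age above $W$ is at most $k2^{-W}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma=(i_1,\dotsc,i_T)$ and $o_t=s_t^{i_t}$. The last step $t$ of a slot is a \emph{hit} if $H_{i_t}$ belongs to the group of this slot. Time $0$ counts as a hit in period $0$. The number $N$ of hits in a complete period satisfies $\E[N]=1$ and $\E[N(N-1)]\le1$. Therefore,
\[
\Pr[N\ge1]\ge\E[N]-\tfrac12\E[N(N-1)]\ge\tfrac12,
\]
independently for different periods. If $\sigma$ is constant in the period, a hit is certain.

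For each period $p$, let $t'$ be the last hit before this period and let $p'$ be the period of $t'$. In period $p$, the schedule $\hat\sigma$ uses the virtual heuristic $(i_{t'},p-p')$, whose state is $o_{t'}$.

The states visited by $\hat\sigma$ form a subsequence of those visited by $\sigma$, so $P(\hat\sigma)\le P(\sigma)$. If $\sigma$ uses the same $H_i$ throughout periods $p-1$ and $p$, then $\hat\sigma$ uses $(i,1)$ in periods $p$ and $p+1$. Each switch of $\sigma$ violates this condition for at most two values of $p$. This proves (a).

In step $t$, with $t'$ as above, $\hat\sigma$ pays service cost at most $c_t(o_t)+2\sum_{j=t'+1}^td(o_{j-1},o_j)$. A move $d(o_{j-1},o_j)$ made in period $p$ can appear in this sum in periods $p$ and $p+1$. It appears in period $p+1+z$ only if periods $p+1,\dotsc,p+z$ have no hit. Thus it appears in at most $\tau(2+\sum_{z\ge1}2^{-z})=3\tau$ steps in expectation, which proves (b).

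At most $k$ complete periods have a positive probability of containing no hit. The age in period $p$ exceeds $W$ only if the preceding $W$ periods have no hit. This implies (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
For a budget $B$, we consider the following $N=O(\log\ell)$ algorithms for the virtual instance, all obtained from Proposition~\ref{prop:budget}.
\begin{itemize}
\item For $j=1,\dotsc,\lceil\log(\ell+1)\rceil$, algorithm $A_j$ uses ages up to $2\ell$ and allows $k_j=2^{2^j}$ switches. Its parameter is $\lambda_j=\lambda(2\ell^2,k_j)$.
\item Algorithm $A_0$ uses ages up to $2^\ell+1$ and allows $2^{\ell+1}$ switches. Its parameter is $\lambda_0=O(\ell^3)$.
\end{itemize}
All of them stay within distance $4B/\log\ell$ of $s_0$.

Condition on the queries. We merge the $N$ algorithms using $F_1$, where $I_1$ is the set of algorithms and $\eta=B/\log\ell$. Let $\phi_t(j)$ be the expected cost of $A_j$ up to step $t$, or $\infty$ if it has halted. We follow an algorithm drawn from the minimizer in $F_1(\phi_t)$, coupling consecutive choices as in Lemma~\ref{lem:stab}, and halt when all of them have halted. If $F_1(\phi_t)$ grows by $\Delta$ in some step, we pay in expectation at most $\frac{8B}{\log\ell}\cdot\frac\Delta\eta+\Delta=9\Delta$. Thus the merged algorithm $A^B$ has expected cost at most $9(2e^7B+\eta\ln N)=O(B)$.

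In each step, we follow $A^B$ for the smallest $B\in\{1,2,4,\dotsc\}$ for which it has not halted, simulating it from step $1$. Changing to $A^B$ costs $O(B)$. The total expected cost is therefore $O(B^*)$, where $B^*$ is the last budget used.

Let $\sigma$ have at most $k\le2^\ell$ switches, and let $j\ge1$ be minimal with $k_j\ge2k$. Then $\log(k_j+4)=\Theta(h)$, so $\lambda_j=O(R(\ell,k))$. Let $\lambda^*=\lambda_j$ if $\hat\sigma$ uses only ages up to $2\ell$, and $\lambda^*=\lambda_0$ otherwise. By Proposition~\ref{prop:budget}(iii) and Lemma~\ref{lem:virtual},
\[
B^*\le1+4\big(S(\hat\sigma)+\lambda^*P(\sigma)\big).
\]
By Lemma~\ref{lem:virtual}(c), $\E[\lambda^*]\le\lambda_j+2^{-\ell}\lambda_0=O(R(\ell,k))$. Taking the expectation over the queries, we obtain
\[
\E[\ALG]\le O\big(S(\sigma)+(R(\ell,k)+\tau)P(\sigma)+1\big).\qedhere
\]
\end{proof}

\section{Tight Lower Bound: Proof of Theorem~\ref{thm:LB}}\label{sec:LB}

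We prove the bounds $\Omega(R(\ell,k))$ and $\Omega(m\ell/q)$ separately. The first one holds even with full feedback.

Its construction repeatedly lets $b$ copies of a hard instance race against each other. Each race doubles the number of switches and increases the square root of the competitive ratio by $\Omega(\sqrt{\ln b})$. However, a copy needs heuristics even while it waits for its turn, so nested races multiply the number of heuristics. We control this by occasionally rebuilding the instance so that it waits only at moments when a single heuristic suffices.

\paragraph{Description of the MTS instance.}
The metric space is the infinite rooted tree with unit edges in which each vertex has countably many children. The initial state is the root. Each task is a \emph{request} for a finite nonempty set $X$: it has cost $0$ on $X$ and $\infty$ elsewhere. The tree contains copies of itself with all distances scaled by any positive integer. Hence we can ignore the additive constant in the competitive ratio.

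\begin{definition}
A \emph{gadget} of \emph{size} $L\ge4$ rooted at $v$ is a random sequence of nonempty sets $X_0=\{v\},X_1,\dotsc,X_N$ with finitely many possible outcomes. Each set arises from the previous one by replacing one vertex with a possibly empty set of its children. The last set is a single vertex at distance $L-1$ from $v$.

The requests $X_1,\dotsc,X_N$ are divided into consecutive \emph{chunks}. The \emph{history} at a chunk boundary (formally, an atom of a filtration) determines the requests so far, whether another chunk follows, and the \emph{price} $\pi\in[0,L/4]$ of that chunk. We require the following.
\begin{enumerate}
\item[(H)] Condition on any history. Consider an online algorithm which starts the next chunk in the current set and may serve each request $X$ anywhere in $X\cup\{v\}$. Its expected cost in this chunk is at least $\pi$.
\end{enumerate}
The \emph{value} $V$ of the gadget is the expected sum of its prices, and its \emph{ratio} is $V/L$. It has \emph{width} $\omega$ and \emph{resting width} $\omega_0\le\omega$ if all its sets have at most $\omega$ vertices and those at chunk boundaries have at most $\omega_0$.
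\end{definition}

\paragraph{Description of the heuristics.}
Consider a gadget of width at most $\ell$ rooted at $s_0$. Each vertex of the current set is occupied by its own heuristic, which stays there as long as the vertex remains in the set. New vertices are assigned to free heuristics by a fixed rule. The remaining heuristics reside in the first vertex of the set, in some fixed order of the vertices.

\begin{observation}\label{obs:gadget}
Consider a gadget of width at most $\ell$ and size $L\le k$. Suppose that, given some history (possibly the empty one), the expected sum of the remaining prices is at least $\rho L$. Then the competitive ratio against $\OPT_{\le k}$ is at least $\rho$.
\end{observation}
\begin{proof}
Use the gadget conditioned on this history as the input. The states of the heuristics are determined by the requests seen so far, so every algorithm pays at least $\rho L$ in expectation by (H). Each set contains exactly one ancestor of the final vertex. Following the heuristic assigned to this ancestor costs $L-1$ and needs at most $L-1$ switches.
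\end{proof}

\subsection{Building gadgets}

The option of using $v$ in (H) allows us to join chunks, provided that the gadget is placed far from the new root.

\begin{lemma}\label{lem:bundle}
Consider a gadget rooted at a proper descendant $z$ of $v$. Divide its chunks into consecutive \emph{bundles}, such that the history at each chunk boundary determines whether a bundle ends there. Suppose that, after each chunk, the conditional expectation of the sum of the remaining prices in its bundle is at most $d(v,z)$. Price each bundle by the conditional expectation, at its start, of the sum of its prices. Then the bundles satisfy (H) with respect to $v$.
\end{lemma}
\begin{proof}
Fix the history at the start of a bundle and a deterministic algorithm as in (H). Let $\pi_1,\pi_2,\dotsc$ be the prices of the chunks in the bundle. Let $j^*$ be the chunk in which the algorithm first visits $v$, or the last chunk if it never does.

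Replace all visits to $v$ by visits to $z$. This increases the cost of no step and saves at least $d(v,z)$ if $v$ is visited. The event $j\le j^*$ is determined by the history before chunk $j$. On this event, the algorithm starts chunk $j$ in the current set. By (H) for the original gadget, the modified algorithm pays at least $\E[\sum_{j\le j^*}\pi_j]$ in expectation. By assumption, $\E[\sum_{j>j^*}\pi_j]\le d(v,z)\Pr[v\text{ is visited}]$, which is covered by the saving.
\end{proof}

The gain of a race comes from the following estimate, proved in Appendix~\ref{app:gain}.

\begin{lemma}\label{lem:gain}
Let $b\ge2$ and $\Delta>0$. Let $\pi_1,\dotsc,\pi_N\in[0,2\Delta]$ be a random sequence of random bounded length such that
\[
V:=\E\Big[\sum_{j\le N}\pi_j\Big]\ge640\Delta\ln b\qquad\text{and}\qquad \E\Big[\sum_{j\le N}(\Delta-\pi_j)^+\Big]\le\Delta.
\]
Let $Y=\sum_{j\le N}\pi_j\xi_j$, where the $\xi_j$ are exponential variables with mean $1$, independent of each other and of the sequence. Then independent copies $Y_1,\dotsc,Y_b$ of $Y$ satisfy $\E[\max_iY_i]\ge V+\Omega(\sqrt{\Delta V\ln b})$.
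\end{lemma}

\begin{lemma}[Race]\label{lem:race}
There is a constant $c>0$ with the following property. Let $b\ge2$, and consider a gadget of size $L$, width $\omega$, resting width $\omega_0$, and ratio $\rho\ge160\ln b$. Then there is a gadget of size $2L$, width $\omega+(b-1)\omega_0$, resting width $b\omega_0$, and ratio at least $(\sqrt\rho+c\sqrt{\ln b})^2$.
\end{lemma}
\begin{proof}
Let $V=\rho L$ and $\Delta=L/4$. The first chunk has price $0$ and replaces the root by $b$ children $v_1,\dotsc,v_b$. \emph{Branch} $i$ consists of a copy of the given gadget rooted at $v_i$, followed by a second copy rooted at the final vertex of the first. All $2b$ copies are independent.

We bundle the chunks of the second copy, closing a bundle when the sum of its prices reaches $\Delta$ or the copy ends. This sum is at most $2\Delta\le L-1$, so Lemma~\ref{lem:bundle} applies. From now on, we treat the bundles as chunks. Then branch $i$ satisfies (H) with respect to $v_i$, and its prices are at most $2\Delta=2L/4$.

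We interleave the branches using independent clocks. Before issuing a chunk of price $\pi$, a branch waits for an exponential time with mean $\pi$. Issuing the chunk takes no time, and ties are broken by index. Each request is the union of the current sets of the unfinished branches. When a branch finishes and is not the last one to do so, we delete its final vertex at the end of the same chunk. The history records the histories of the branches and the order of the chunks. The size and the widths are as claimed.

Suppose that the next chunks of the unfinished branches have prices $\pi^i$. We give the next chunk of the race the price $\pi=(\sum_i1/\pi^i)^{-1}\le2\Delta$, which is $0$ if some $\pi^i=0$. To verify (H), let $\pi>0$ and let the algorithm start in branch $i$. Since the clocks are memoryless, this branch issues the next chunk with probability $\pi/\pi^i$. In that case, map all vertices outside the subtree of $v_i$ to $v_i$. This does not increase distances, so the algorithm pays at least $\pi^i$ in expectation, by (H) for the branch. Its overall expected cost is at least $\pi$.

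The price $\pi$ is also the expected waiting time until the next chunk. Hence the value of the race is $\E[\max_i(Y_i'+Y_i)]$, where $Y_i'$ and $Y_i$ are the total waiting times of the first and the second copy in branch $i$. The $Y_i'$ have mean $V$ and are independent of the $Y_i$, so the value is at least $V+\E[\max_iY_i]$.

In a second copy, only the last bundle can have a sum of original prices below $\Delta$. By Jensen's inequality, the prices $\pi_j$ of the bundles therefore satisfy $\E[\sum_j(\Delta-\pi_j)^+]\le\Delta$. Their expected sum is $V\ge640\Delta\ln b$. By Lemma~\ref{lem:gain}, the new ratio is at least $\rho+\Omega(\sqrt{\rho\ln b})$. Since $\rho\ge\ln b$, this implies the claim.
\end{proof}

\begin{lemma}[Reset]\label{lem:reset}
Let $Z\ge1$ and $N\ge4$ be integers. Consider a gadget of size $L$ and ratio $\rho$ in which, given any history, the expected sum of the remaining prices is at most $ZL$. Then there is a gadget of size at most $(N+1)ZL$ with the same width, resting width $1$, and ratio at least $\rho/(1+1/N)$.
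\end{lemma}
\begin{proof}
The first chunk has price $0$ and walks down a path of length $ZL$. It is followed by $NZ$ independent copies of the gadget, each rooted at the current final vertex. By Lemma~\ref{lem:bundle}, each copy can be made a single chunk of price $\rho L\le ZL$. The new size is $ZL+NZ(L-1)+1$. It is at least $4ZL$, so the prices are admissible, and it is at most $(N+1)ZL$. The new value is $NZ\rho L$.
\end{proof}

\subsection{Tight dependence on $k$ and $\ell$}

\begin{proposition}\label{prop:LBk}
For $k\le2^{\ell^\gamma}$, the competitive ratio against $\OPT_{\le k}$ with full feedback is $\Omega(R(\ell,k))$.
\end{proposition}
\begin{proof}
Suppose that we request $b_0$ siblings and then delete uniformly random ones, one at a time, until a single vertex remains. With $i$ vertices left, the next deletion costs the algorithm at least $2/i$ in expectation, and $\sum_{i=2}^{b_0}2/i\ge\ln b_0$. For $b_0=\ell$ children of $s_0$, we have $\OPT_{\le0}=1$. This proves the proposition when $h$ is bounded by a constant depending on $\gamma$.

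Now assume that $h$ is large. Since $h\le\ell^\gamma+2$, we have $\log(\ell/h)\ge\frac{1-\gamma}2\log\ell$. Let $f=\log(h\log\ell)\le2\log\ell$ and
\[
g=\Big\lfloor\frac{1-\gamma}{8}\min\{h,f\}\Big\rfloor,\qquad J=1+\Big\lfloor\frac{h}{10f}\Big\rfloor,\qquad b=\big\lfloor(\ell/h)^{1/(2g)}\big\rfloor.
\]
Then $g\ge2000$, $J\le h$, and $Jg=\Omega(h)$. Moreover, $2g\le\log(\ell/h)$, so $b\ge2$ and $\ln b=\Omega(\log\ell/\min\{h,f\})$.

The initial gadget has size $4$. Its first chunk has price $0$, walks down two edges, and replaces the vertex reached by $b_0=b^{2000}$ children. Each random deletion is then a chunk of price $2/i$. Both widths are $b_0$, and the ratio is at least $500\ln b$.

We apply $J$ rounds of $g$ races each. Between consecutive rounds, we apply a reset with $Z=\lceil R(\ell,k)\rceil$ and $N=\lceil h\rceil$. Since $(N+1)Z\le2^{4f}$, the size $L$ of every gadget in this sequence satisfies
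\[
\log L\le2+Jg+4(J-1)f\le2+h/8+5(J-1)f\le2+5h/8\le\log k.
\]
After the first round, the width is $b_0b^g\le b^{2g}$. Each later round starts with resting width $1$ and adds $b^g-1$ to the width. Thus the width never exceeds $Jb^{2g}\le\ell$.

If the assumption of Lemma~\ref{lem:reset} fails at some reset, we are done by Observation~\ref{obs:gadget}. Otherwise, all resets together lose a factor of at most $(1+1/N)^J\le e$ in the ratio. The ratio therefore stays above $160\ln b$, as Lemma~\ref{lem:race} requires. The final ratio is at least
\[
\frac1e\,(cJg)^2\ln b=\Omega\Big(\frac{h^2\log\ell}{\min\{h,f\}}\Big)=\Omega(R(\ell,k)),
\]
and Observation~\ref{obs:gadget} concludes the proof.
\end{proof}

\subsection{Tight dependence on $q$ and $m$}

\begin{proposition}\label{prop:LBq}
With $(q,m)$-access, the competitive ratio against $\OPT_{\le0}$ is at least $T/2$, where $T=\lfloor(m-1)\ell/(2q)\rfloor$.
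\end{proposition}
\begin{proof}
Assume $T\ge1$ and start with a set of $2^T$ children of $s_0$. In each of $T$ steps, we request a uniformly random half of the previous set. One heuristic, chosen uniformly and independently of the requests, moves to the final vertex in the first step and stays there. Hence $\OPT_{\le0}=1$. Every other heuristic resides in the first vertex of the current set.

Consider the run of the algorithm in which all $\ell$ heuristics are of the second kind. Their answers reveal nothing about future requests, so the expected cost of this run is at least $T$. A heuristic needs $m-1$ queries before its first answer, so at most $qT/(m-1)\le\ell/2$ heuristics answer in this run. For fixed requests and random bits, the chosen heuristic is not among them with probability at least $1/2$. In that case, the real run is the same.
\end{proof}

Since $\OPT_{\le k}\le\OPT_{\le0}$, $T+1\ge m\ell/(4q)$, and $R(\ell,k)\ge1$, Propositions~\ref{prop:LBk} and~\ref{prop:LBq} imply Theorem~\ref{thm:LB}.

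\section{Upper Bound for Bounded Diameter: Proof of Theorem~\ref{thm:diam}}\label{sec:diam}

We use the virtual instance of Section~\ref{sec:bandit} with ages up to $W=c_0\ell$, and let $\lambda=\lambda(\ell W,\kappa)$. We have $\lambda=O(\ell^2\log(c_0\ell))$ and $\kappa\le2^\ell$. Hence we can choose the integer constant $c_0$ so that $2^W\ge\kappa\lambda$. Note that $\lambda=O(R(\ell,\kappa))$.

We run the algorithm of Proposition~\ref{prop:budget} with budget $B=4\lambda D$. When it halts in step $t$, we serve $\hat c_t$ in the current state and end the \emph{phase}. In step $t+1$, we restart the algorithm from this state.

Let $\sigma$ attain $\OPT_{\le k}$, let $o_t$ be its states, and let $\hat\sigma$ be as in Lemma~\ref{lem:virtual}. The last step $t$ of a phase costs at most $c_t(o_t)+2D$. Apart from the term $c_t(o_t)$, the expected cost of each phase is $O(\lambda D)$, conditioned on the queries and the previous phases.

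At the start of a phase, we can reach the state of $\hat\sigma$ by a move of length at most $D$. By Proposition~\ref{prop:budget}(iii), one of the following happens in every completed phase:
\begin{itemize}
\item $\hat\sigma$ uses an age above $W$;
\item $\hat\sigma$ makes more than $\kappa$ switches;
\item the service cost of $\hat\sigma$ plus $\lambda$ times its movement cost exceeds $\lambda D$.
\end{itemize}
Let $U$ be the number of steps in which $\hat\sigma$ uses an age above $W$. The number of phases is at most
\[
1+U+\frac{2k}{\kappa}+\frac{S(\hat\sigma)+\lambda P(\sigma)}{\lambda D},
\]
and this bound is determined by the queries. By Lemma~\ref{lem:virtual}(c), $\E[U]\le\tau k/(\kappa\lambda)$. Together with Lemma~\ref{lem:virtual}(b), this gives
\[
\E[\ALG]\le O\Big(S(\sigma)+(\lambda+\tau)\Big(P(\sigma)+\frac{kD}{\kappa}\Big)+\lambda D\Big),
\]
which proves the theorem. \qed

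\begin{thebibliography}{99}

\bibitem[Antoniadis et al.(2023)]{ACEPS23}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
Mixing predictions for online metric algorithms. In \emph{ICML}, 2023. arXiv:2304.01781.

\bibitem[Azar et al.(1993)]{ABM93}
Y.~Azar, A.~Z. Broder, and M.~S. Manasse.
On-line choice of on-line algorithms. In \emph{SODA}, 1993.

\bibitem[Bai et al.(2025)]{BCC25}
X.~Bai, C.~Coester, and R.~Cosson.
Unweighted layered graph traversal: Passing a crown via entropy maximization. In \emph{SODA}, 2025. arXiv:2404.16176.

\bibitem[Bartal et al.(2006)]{BBM06}
Y.~Bartal, B.~Bollob\'as, and M.~Mendel.
Ramsey-type theorems for metric spaces with applications to online problems. \emph{J. Comput. Syst. Sci.}, 2006.

\bibitem[Blum and Burch(2000)]{BB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem. \emph{Machine Learning}, 2000.

\bibitem[Borodin et al.(1992)]{BLS92}
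A.~Borodin, N.~Linial, and M.~E. Saks.
An optimal on-line algorithm for metrical task system. \emph{J. ACM}, 1992.

\bibitem[Bubeck et al.(2021)]{BCLL21}
S.~Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee.
Metrical task systems on trees via mirror descent and unfair gluing. \emph{SIAM J. Comput.}, 2021.

\bibitem[Bubeck et al.(2022)]{BCR22}
S.~Bubeck, C.~Coester, and Y.~Rabani.
Shortest paths without a map, but with an entropic regularizer. In \emph{FOCS}, 2022. arXiv:2202.04551.

\bibitem[Bubeck et al.(2023)]{BCR23}
S.~Bubeck, C.~Coester, and Y.~Rabani.
The randomized $k$-server conjecture is false! In \emph{STOC}, 2023. arXiv:2211.05753.

\bibitem[Coester and Lee(2022)]{CL22}
C.~Coester and J.~R. Lee.
Pure entropic regularization for metrical task systems. \emph{Theory of Computing}, 2022.

\bibitem[Coester and Tudose(2026)]{CT26}
C.~Coester and A.~Tudose.
Chasing small sets optimally against adaptive adversaries. arXiv:2605.10927, 2026.

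\bibitem[Co\c{s}a and Eli\'a\v{s}(2025)]{CE25}
M.~G. Co\c{s}a and M.~Eli\'a\v{s}.
Learning-augmented algorithms for MTS with bandit access to multiple predictors. arXiv:2506.05479, 2025.

\bibitem[Cosson and Massouli\'e(2026)]{CM26}
R.~Cosson and L.~Massouli\'e.
Polylogarithmic collective tree exploration. arXiv:2609.26789, 2026.

\bibitem[Emek et al.(2011)]{EFKR11}
Y.~Emek, P.~Fraigniaud, A.~Korman, and A.~Ros\'en.
Online computation with advice. \emph{Theor. Comput. Sci.}, 2011.

\bibitem[Emek et al.(2021)]{EKS21}
Y.~Emek, S.~Kutten, and Y.~Shi.
Online paging with a vanishing regret. In \emph{ITCS}, 2021.

\bibitem[Fiat et al.(1998)]{FFKRRV98}
A.~Fiat, D.~P. Foster, H.~Karloff, Y.~Rabani, Y.~Ravid, and S.~Vishwanathan.
Competitive algorithms for layered graph traversal. \emph{SIAM J. Comput.}, 1998.

\bibitem[Fiat and Mendel(2003)]{FM03}
A.~Fiat and M.~Mendel.
Better algorithms for unfair metrical task systems and applications. \emph{SIAM J. Comput.}, 2003.

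\bibitem[Herbster and Warmuth(1998)]{HW98}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert. \emph{Machine Learning}, 1998.

\bibitem[Karloff et al.(1994)]{KRR94}
H.~Karloff, Y.~Rabani, and Y.~Ravid.
Lower bounds for randomized $k$-server and motion-planning algorithms. \emph{SIAM J. Comput.}, 1994.

\bibitem[Sadek and Eli\'a\v{s}(2024)]{SE24}
K.~A. Sadek and M.~Eli\'a\v{s}.
Algorithms for caching and MTS with reduced number of predictions. In \emph{ICLR}, 2024.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:soft}

We start with the recursive description of $F_r$; see also \citet[Lemma 2.2]{BCC25}. By the chain rule for entropy, $\mathcal E_r(x)=\sum_{a=1}^ra\,\Ent(u^{(a-1)}\mid u^{(a)})$ for $u\sim x$. Let $\psi_0=\phi$ and, for $a\ge1$ and $z\in I_{r-a}$,
\[
\psi_a(z)=-a\eta\ln\sum_{y\text{ child of }z}\exp\Big(-\frac{\psi_{a-1}(y)}{a\eta}\Big).
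\]
Applying the Gibbs variational principle level by level, we see that $F_r(\phi)$ is the value of $\psi_r$ at the root. Under the minimizer, the conditional probability of a child $y$ of $z\in I_{r-a}$ is
\begin{equation}\label{eq:gibbs}
x(y\mid z)=\exp\Big(\frac{\psi_a(z)-\psi_{a-1}(y)}{a\eta}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:subadd}]
We show by induction on $a$ that, for all $z\in I_{r-a}$ and $n\ge\max\{a,1\}$, the quantity $\exp(-\psi_a(z)/(n\eta))$ is subadditive under pointwise minima of $\phi$. This is clear for $a=0$. For $a\ge1$, the quantity equals
\[
\Big(\sum_{y\text{ child of }z}\exp\big(-\psi_{a-1}(y)/(a\eta)\big)\Big)^{a/n}.
\]
The sum is subadditive by induction. The map $s\mapsto s^{a/n}$ is increasing and subadditive because $a\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The first claim follows by using $x'$ in the minimum defining $F_r(\phi)$.

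For the second, we remove the elements of $I_r$ with $\phi=\infty$, and then all vertices without a descendant in $I_r$. We may assume that $\phi'$ is finite. Indeed, we can replace it by $\min\{\phi',K\}$, and both the value and the minimizer converge as $K\to\infty$ by the formulas above.

We move from $\phi$ to $\phi'$ along a line segment, write $x$ for the current minimizer, and denote derivatives by a dot. All $\dot\psi_a(z)$ are nonnegative. Since $\dot\psi_a(z)=\sum_yx(y\mid z)\dot\psi_{a-1}(y)$, we have $\sum_zx^{(a)}(z)\dot\psi_a(z)=\dot F_r$ for every $a$.

Let $a<r$ and $z\in I_{r-a}$, and let $z_j$ be the ancestor of $z$ in $I_{r-j}$. Multiplying \eqref{eq:gibbs} along the path from the root to $z$ gives
\[
\eta\ln x^{(a)}(z)=-\frac{\psi_a(z)}{a+1}+\sum_{j=a+1}^{r-1}\Big(\frac1j-\frac1{j+1}\Big)\psi_j(z_j)+\frac{\psi_r(z_r)}{r}.
\]
Only the first coefficient is negative, so $\dot x^{(a)}(z)\ge-x^{(a)}(z)\dot\psi_a(z)/((a+1)\eta)$. The total rate at which coordinates of $x^{(a)}$ decrease is therefore at most $\dot F_r/((a+1)\eta)$. Integrating, the minimizers $x$ and $x'$ at the two ends of the segment satisfy
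\[
\tfrac12\lVert x^{(a)}-x'^{(a)}\rVert_1\le\frac{\Delta}{(a+1)\eta}.
\]
In the tree with unit edges, the earth mover distance between $x$ and $x'$ is $\sum_{a<r}\lVert x^{(a)}-x'^{(a)}\rVert_1$. The distance between $u$ and $u'$ is $2|\{a:u^{(a)}\ne u'^{(a)}\}|$. Hence an optimal coupling has the required property.
\end{proof}

\section{Omitted Proof from Section~\ref{sec:LB}}\label{app:gain}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $G=\sum_j\pi_j$, $Q=\sum_j\pi_j^2$, $U=\sum_j(\Delta-\pi_j)^+$, and $\zeta=\sqrt{\Delta V\ln b}\le V$. Since $\E[Y_b]=V$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[\max_{i\le b}Y_i]\ge V+\E[\max_{i<b}(Y_i-V)^+].
\end{equation}
If $\Pr[G\le V-\zeta/40]\ge1/4$, then
\[
\E[(Y-V)^+]\ge\E[(G-V)^+]=\E[(V-G)^+]\ge\zeta/160,
\]
and we are done.

Otherwise, by Markov's inequality for $U$, with probability at least $1/2$ we have both $G\ge V-\zeta/40$ and $U\le4\Delta\le V/4$. Fix a sequence $(\pi_j)$ with these properties. The inequality $\pi^2\ge\Delta\pi-\Delta(\Delta-\pi)^+$ gives $Q\ge\Delta(G-U)\ge\Delta V/2$.

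Let $z=3+\frac13\ln b\le5\ln b$ and $\vartheta=\sqrt{z/Q}$. Then $\vartheta^2\Delta^2\le2z\Delta/V\le1/64$, so $2\vartheta\pi_j\le1/2$ for all $j$. For $0\le s\le1/2$, the expectation $\E[e^{s(\xi_j-1)}]=e^{-s}/(1-s)$ lies between $e^{s^2/2}$ and $e^{s^2}$. Hence $W=e^{\vartheta(Y-G)}$ satisfies $\E[W]\ge e^{z/2}$ and $\E[W^2]\le e^{4z}$. By the Paley--Zygmund inequality,
\[
\Pr\big[W\ge\tfrac12e^{z/2}\big]\ge\tfrac14e^{-3z}=\frac{e^{-9}}{4b}.
\]
On this event, $Y-G\ge(z/2-\ln2)/\vartheta\ge\sqrt{zQ}/4\ge\zeta/10$.

Removing the conditioning, we get $\Pr[Y\ge V+\zeta/20]\ge e^{-9}/(8b)$. With probability bounded below by an absolute constant, at least one of $Y_1,\dotsc,Y_{b-1}$ is this large. The lemma follows from \eqref{eq:jensen}.
\end{proof}

\end{document}
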